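\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\Cov}{{\bf Cov}}
\newcommand{\R}{{\bf R}}
\newcommand{\cE}{{\cal E}}
\newcommand{\wt}{\widetilde}
\begin{document}
\title{Asymptotically efficient estimators for Zipf's law\\ with unknown ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A text of $n$ words is drawn independently from Zipf's law $p_i=ci^{-1/\theta}$, $i\le N$. Neither the vocabulary size $N$ nor the ranks of the words are known. Put $M=(cn)^\theta$ and let $M\to\infty$, $N/M\to\infty$. We construct one estimator that is asymptotically normal for every $\theta\in(0,2)$ (for $\theta=1$, if $N$ is at most a power of $n$), and prove that its variance is the smallest possible in the local minimax sense. For $1<\theta<2$ the inverse of this variance is $\kappa(\theta)M$, where $\kappa(\theta)=\Gamma(1+\theta)\Gamma(-\theta)^2\zeta(\theta)$. For $\theta=1$ it is $M\ln^3M/12$. For $\theta<1$ the rate is $\sqrt n$, and if $N=\infty$ then the Fisher information lost with the ranks is asymptotically $-\kappa(\theta)M$, with the same function $\kappa$.
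\end{abstract}

\section{Introduction}

In Zipf's law (Zipf, 1949) the word of rank $i$ has probability
\begin{equation}\label{zipf}
p_i=ci^{-1/\theta},\quad 1\le i\le N,\qquad c^{-1}=\sum_{i\le N}i^{-1/\theta}.
\end{equation}
We write $s=1/\theta$ throughout. An infinite vocabulary, $N=\infty$, is possible only for $\theta<1$. Zipf's own value is $\theta=1$. Larger values also occur: Breslau et al. (1999) found $s$ between $0.64$ and $0.83$ for web requests.

We model a text by the urn scheme of Bahadur (1960) and Karlin (1967). Each of $n$ independent balls falls into urn $i$ with probability $p_i$. Let $J_i=J_i(n)$ count the balls in urn $i$, and let
\[
R_{n,k}=\sum_i{\bf I}(J_i(n)=k),\qquad \R_n=(R_{n,1},R_{n,2},\ldots).
\]
The true rank of a word is not observed. So the data reduce to the {\it spectrum} $\R_n$, and by an estimator we mean a function of $\R_n$.

Both $\theta$ and $N$ are unknown and may depend on $n$. Put
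\[
M=(cn)^\theta,\qquad \lambda_i=np_i=(M/i)^s\quad (i\le N).
\]
Thus $M$ is the rank of a word that is expected to occur once. We call a sequence of parameters {\it admissible} if $M\to\infty$, $N/M\to\infty$, and one of the following holds:

(A) $\theta\to\theta_0\in(0,1)$;

(B) $\theta=1+O(1/\ln n)$ and $\ln N=O(\ln n)$ (here $\theta_0=1$);

(C) $\theta\to\theta_0\in(1,2)$.

\noindent The condition $N/M\to\infty$ means that the text is far from exhausting the vocabulary. In case (C) the conditions on $M$ amount to $n\ll N\ll n^{\theta/(\theta-1)}$.

Our aim is to find the smallest asymptotic variance with which $\theta$ can be estimated, and an estimator that has this variance. To state the answer, let
\[
W=\sum_{i\le M}\lambda_i,\qquad a=\frac1W\sum_{i\le M}\lambda_i\ln i,\qquad V=\sum_{i\le M}\lambda_i(\ln i-a)^2,
\]
\[
\kappa(\theta)=\Gamma(1+\theta)\,\Gamma(-\theta)^2\,\zeta(\theta),
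\]
where $\zeta$ is the Riemann zeta function, and define
\begin{equation}\label{In}
I_n=s^4V\ \ \mbox{in cases (A), (B)},\qquad I_n=\kappa(\theta)M\ \ \mbox{in case (C)}.
\end{equation}
We prove that the smallest variance is $1/I_n$ for every admissible sequence. The three cases look as follows.

In case (A), $W\asymp V\asymp n\asymp M^s$ and $I_n\sim nI(\theta_0)$. Here $I(\theta)=s^4(\ln\zeta)''(s)$ is the Fisher information in one word of known rank. So the ranks cost nothing to the first order. For fixed $\theta$ and $N=\infty$ we also find their exact cost: the spectrum has Fisher information $nI(\theta)+\kappa(\theta)M+o(M)$, and $\kappa(\theta)<0$ for $\theta<1$.

In case (B), $\lambda_i\asymp M/i$, $W\asymp n\asymp M\ln M$ and $V\asymp M\ln^3M$. For $\theta=1$ we have $I_n\sim M\ln^3M/12\sim n\ln^3n/(12\ln N)$. With known ranks the information would be $n\ln^2N/12$.

In case (C), $n\asymp M(N/M)^{1-s}$, so $M=o(n)$ and almost all the information is lost with the ranks. What remains is given by the analytic continuation of the function that measures the loss in case (A).

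Estimators for $\theta<1$, $N=\infty$ were proposed by Zakrevskaya \& Kovalevskii (2001) and Ohannessian \& Dahleh (2012). Chebunin \& Kovalevskii (2017) proved asymptotic normality of these and related estimators, with rate $n^{\theta/2}$, or $n^{\theta/2}\ln n$ if $c$ is a known function of $\theta$. Under (\ref{zipf}) all of them therefore have efficiency zero. Favaro \& Naulet (2023) showed that $n^{\theta/2}$ is the best rate, up to logarithms, on a much larger class of approximate power laws. Franssen \& van der Vaart (2022) studied estimators based on the Pitman--Yor model. Dyer \& Owen (2012) proved that the leading ranks are recovered correctly, which explains the rate $\sqrt n$ in case (A).

Model (\ref{zipf}) with finite $N$ was fitted by Hanel et al. (2017). Corral, Serra \& Ferrer-i-Cancho (2020) and Pilgrim \& Hills (2021) showed by simulation that treating empirical ranks as true ones gives biased estimates. Pilgrim \& Hills observed that the correct likelihood is a permanent and cannot be computed in practice. We have not found an exact efficiency bound for this problem in the literature.

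Unordered samples of non-identically distributed observations were studied by Hannan \& Robbins (1955) and Han \& Niles-Weed (2024), and Shvets (2026) computed a Fisher constant for shuffled histograms on a finite alphabet. Our lower bound uses the projection of H\'ajek (1968), the van Trees argument (Gill \& Levit, 1995), and a smoothing of the kind used for small counts by Barbour \& Gnedin (2009).

We do not treat $\theta\ge2$, vocabularies with $N=O(M)$, sequences $\theta\to1$ outside (B), or departures from (\ref{zipf}).

The estimator is constructed in Section 2, and Section 3 shows that it cannot be improved. Section 4 gives the information loss for $\theta<1$. The Appendix finds the optimal weights and the function $\kappa$; it does not depend on the other sections.

Limits are taken as $n\to\infty$, and $\Rightarrow{\bf N}_{0,\sigma^2}$ denotes weak convergence to the centered normal law with variance $\sigma^2$. Under $\E_\lambda$ the variable $\xi$ is Poisson, with probabilities $q_k(\lambda)=e^{-\lambda}\lambda^k/k!$. For a function $g$ on $\{0,1,\ldots\}$ put $\Delta g(k)=g(k+1)-g(k)$ and $\wt g(\lambda)=\E_\lambda g(\xi)$. We use the standard relations
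\begin{equation}\label{poi}
\wt g\,'(\lambda)=\E_\lambda\Delta g,\qquad \E_\lambda(\xi-\lambda)g=\lambda\wt g\,'(\lambda),\qquad \Var_\lambda g\le\lambda\E_\lambda(\Delta g)^2,
\end{equation}
\begin{equation}\label{poi2}
\E_\lambda\frac1{\xi+1}\le\frac1\lambda,\qquad \E_\lambda\frac1{(\xi+1)^2}\le\frac2{\lambda^2},\qquad \E_\lambda\ln^2\frac{\xi+1}\lambda\le\frac1\lambda .
\end{equation}
The last one follows from $\ln^2x\le x-2+1/x$. Let
\[
\nu(d\lambda)=\theta_0\lambda^{-1-\theta_0}d\lambda,\qquad \cE(g,g_1)=\int_0^\infty\Cov_\lambda(g,g_1)\,\nu(d\lambda).
\]
Suppose that $H_n$ converges to a continuous $H$ locally uniformly on $(0,\infty)$, and $|H_n(\lambda)|\le C\min(\lambda^u,\lambda^{u'})$ with $0\le u<\theta_0<u'$. Then
\begin{equation}\label{riem}
\frac1M\sum_iH_n(\lambda_i)\to\int H\,d\nu .
\end{equation}
This is dominated convergence for $\int H_n(\lambda_{\lceil Mx\rceil})dx$, since $\lambda_{\lceil Mx\rceil}\le x^{-s}$.

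\section{An implicit estimator that uses two weighted statistics}

For $\theta\in(0,1)\cup(1,2)$ define the weights
\begin{equation}\label{f}
f_\theta(k)=\Gamma(1-\theta)\sum_{j=2}^k(-1)^j\binom kj\frac{\Gamma(j)\,\zeta(j)}{\Gamma(j-\theta)},\qquad f_\theta(0)=f_\theta(1)=0 .
\end{equation}
Their properties are collected in Theorem \ref{Th4}. We also need to let $N$ vary continuously. For $y',s'>0$ put
\begin{equation}\label{cut}
\lambda_i'=\min\Big\{y'i^{-s'},\ \Big(n-\sum_{j<i}y'j^{-s'}\Big)_+\Big\},\qquad M'=(y')^{1/s'} .
\end{equation}
The true values $\lambda_i$ correspond to $y'=\lambda_1$, $s'=s$. Let $N'$ be the last index with $\lambda'_i>0$. If $N'<\infty$ then $\sum_i\lambda'_i=n$, so any derivative of $\lambda'_{N'}$ is minus the sum of the derivatives of the other $\lambda'_i$.

Suppose that (C) holds, $s'-s\to0$ and $M'\sim M$. Then $N'<\infty$. Also $N'/M\to\infty$, because $\sum_{i\le AM}\lambda_i'=O(M)=o(n)$ for every fixed $A$. Hence $\lambda'_{N'}\to0$, and (\ref{riem}) holds for the $\lambda'_i$. It gives
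\begin{equation}\label{last}
\frac{\lambda'_{N'}}M\sum_{i<N'}\lambda'_i(1+|\ln\lambda'_i|)=\frac1M\sum_{i<N'}\min(\lambda'_{N'},\lambda_i')\,\lambda'_i(1+|\ln\lambda'_i|)\to0 .
\end{equation}

We now define the estimator. Let $J_{(1)}\ge J_{(2)}$ be the two largest counts, and
\[
\bar s=\log_2\frac{J_{(1)}}{J_{(2)}},\qquad d=\lceil\ln J_{(1)}\rceil,\qquad \bar\theta=\frac{\lfloor d/\bar s\rfloor}d .
\]
If $\bar\theta\le1+d^{-1/2}$, take $\lambda'_i=y'i^{-s'}$ for all $i\ge1$, and define $\varphi_0,\varphi_1$ by
\[
\varphi_j(0)=0,\qquad \Delta\varphi_0(k)=1-\frac d{\max(k,d)},\qquad \Delta\varphi_1(k)=\ln\frac{\max(k,d)}d .
\]
Otherwise take $\lambda'_i$ from (\ref{cut}), $\varphi_0(k)={\bf I}(k\ge2)$ and $\varphi_1=f_{\bar\theta}$. Solve the equations
\begin{equation}\label{eq}
\sum_k\varphi_j(k)R_{n,k}=\sum_i\wt\varphi_j(\lambda'_i),\qquad j=0,1,
\end{equation}
for $(y',s')$ in the box $|\ln(y'/J_{(1)})|\le d^{-3}$, $|s'-\bar s|\le d^{-3}$. Put $\widehat\theta_n=1/s'$. If some step is undefined or there is no unique solution, put $\widehat\theta_n=1$. The definition uses neither $N$ nor knowledge of which case holds.

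\begin{Lemma}\label{L1}
For an admissible sequence and large $n$ the following hold.

{\rm (a)} ${\bf P}(J_i(n)=k)$ and ${\bf P}(J_i(n-1)=k)$ are at most $Cq_k(\lambda_i)$.

{\rm (b)} If $g_i(0)=0$, then $\Var\sum_ig_i(J_i)\le C\sum_i\lambda_i\E_{\lambda_i}(\Delta g_i)^2$.

{\rm (c)} If $|\Delta^2g(k)|\le K/(k+1)$, then $\sum_i|\E g(J_i)-\wt g(\lambda_i)|\le K$.
\end{Lemma}

{\it Proof.} The $p_i$ are bounded away from $1$. So
\[
\frac{{\bf P}(J_i(n)=k)}{q_k(\lambda_i)}=\frac{q_{n-k}(n-\lambda_i)}{q_n(n)}\le\frac C{\sqrt{1-p_i}}
\]
is bounded, and ${\bf P}(J_i(n-1)=k)\le{\bf P}(J_i(n)=k)/(1-p_i)$. This gives (a). The inequality of Efron \& Stein (1981), applied by deleting one ball, bounds the variance in (b) by $n\sum_ip_i\E(\Delta g_i(J_i(n-1)))^2$. Now use (a).

For (c), replace the $n$ Bernoulli summands of $J_i$ one at a time by Poisson variables with mean $p_i$. Let $T$ be the sum of the other $n-1$ summands. By Newton's expansion to second order, one replacement changes the expectation by at most $\frac12Kp_i^2\,\E(T+1)^{-1}$. Moreover,
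\[
\E(T+1)^{-1}=\int_0^1\E x^Tdx\le\int_0^1e^{-(n-1)p_i(1-x)}dx\le\frac1{(n-1)p_i}.
\]
So the total change is at most $Kp_i$. $\Box$

\begin{Theorem}\label{Th1}
For every admissible sequence,
$\sqrt{I_n}\,(\widehat\theta_n-\theta)\Rightarrow{\bf N}_{0,1}$.
\end{Theorem}

{\it Proof. Step 1: the preliminary values.} For fixed $i$ we have $J_i/\lambda_1=i^{-s}+O_p(\lambda_1^{-1/2})$. For an integer $m\sim\varepsilon\lambda_1$,
\[
\sum_{i>i_0}{\bf P}(J_i\ge m)\le\sum_{i>i_0}\frac{\lambda_i^2}{m(m-1)}\le C_\varepsilon\sum_{i>i_0}i^{-2s},
\]
which is small for large $i_0$, since $\theta_0<2$. Hence $J_{(1)}=J_1$ and $J_{(2)}=J_2$ with probability tending to $1$, and $\bar s-s=O_p(M^{-s/2})$.

So the following hold with probability tending to $1$. The first form of (\ref{eq}) is used in cases (A), (B), and the second in case (C). The pair $(d,\bar\theta)$ lies in a nonrandom set of at most four points, for each of which $d\sim s\ln M$ and $\bar\theta\to\theta_0$. The random box lies in
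\[
D=\{|\ln(y'/\lambda_1)|\le2d^{-3},\ |s'-s|\le2d^{-3}\}
\]
and contains the concentric box $D_0$ that is four times smaller than $D$. We may treat $(d,\bar\theta)$ as nonrandom, since the leading terms found below do not depend on its value.

{\it Step 2: solving the equations.} In each case we choose coordinates $x=(x_0,x_1)$ that vanish at the true parameters, such that every fixed ball lies in $D_0$ for large $n$. We write (\ref{eq}) as $\mu(x)-\mu(0)=Z$ and check two facts. The vector $Z=(Z_0,Z_1)$ is tight. The map $\mu$ is Lipschitz, and its Jacobian matrix tends to an invertible matrix $B$, uniformly on a convex set containing $D$. Then $\mu(x)-Bx$ has Lipschitz constant $o(1)$ on this set. So $\mu$ is injective there, and by the contraction principle the solution exists with probability tending to $1$ and equals $B^{-1}Z+o_p(1)$.

{\it Step 3: cases {\rm (A)} and {\rm (B)}.} Put $v_0(i)=W^{-1/2}$ and $v_1(i)=(a-\ln i)V^{-1/2}$, so that $\sum_{i\le M}\lambda_iv_j(i)v_l(i)=\delta_{jl}$. Define $x$ by
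\[
\lambda'_i=(M/i)^s\exp(x_0v_0(i)+x_1v_1(i)).
\]
Then $s'=s+x_1/\sqrt V$. In (\ref{eq}) replace $\varphi_0,\varphi_1$ by their combinations
\[
\chi_0=\frac{\varphi_0}{\sqrt W},\qquad \chi_1=\frac{\varphi_1-u\varphi_0}{s\sqrt V},\qquad u=s(\ln M-a)-\ln d=O(\ln M),
\]
and put $\mu_j(x)=\sum_i\wt\chi_j(\lambda'_i)$.

The urns $i>M$ can be ignored. Indeed, for $\lambda\le2$ the quantities $\wt\varphi_j(\lambda)$, $\wt\varphi_j\,'(\lambda)$ and $\E_\lambda(\Delta\varphi_j)^2$ are $O(\lambda^d/(d-2)!)$, and $(d-2)!$ exceeds every power of $M$. So these urns contribute $o(1)$ to $\mu$ and its derivatives, and $o_p(1)$ to $Z$.

For $i\le M$ we have $\lambda'_i/\lambda_i=1+O(d^{-2})$ on $D$, and
\[
\sqrt W(\Delta\chi_0(k)-v_0(i))=-\frac d{\max(k,d)},
\]
\[
s\sqrt V(\Delta\chi_1(k)-v_1(i))=\ln\frac{\max(k,d)}{\lambda_i}+\frac{ud}{\max(k,d)} .
\]
Take mean squares under $\E_{\lambda'_i}$ and use (\ref{poi2}). The ratio $d/\max(k,d)$ gives $O(\min(1,d/\lambda_i))$. The logarithm gives $O(\ln^2d)$ if $\lambda_i\le d$, and $O(1/d)$ if $\lambda_i>d$. Let $S=\sum_{i\le M}\min(\lambda_i,d)$. Then $S\le Md$ in case (A), and $S=O(M\ln d)$ in case (B). In both cases, uniformly on $D$,
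\begin{equation}\label{close}
\sum_{i\le M}\lambda'_i\,\E_{\lambda'_i}(\Delta\chi_j-v_j(i))^2=O\Big(\frac SW+\frac{S\ln^2M+W/d}V\Big)\to0 .
\end{equation}
By (\ref{close}) and the Cauchy--Schwarz inequality,
\[
\frac{\partial\mu_j}{\partial x_l}=\sum_i\lambda'_iv_l(i)\E_{\lambda'_i}\Delta\chi_j\to\delta_{jl}.
\]
Since $|\Delta^2\varphi_j(k)|\le2/(k+1)$, Lemma \ref{L1}(b),(c) and (\ref{close}) give
\[
Z_j=\sum_{i\le M}v_j(i)(J_i-\lambda_i)+o_p(1).
\]
Hence $Z$ is tight. For $j=1$ the main term is a sum of $n$ independent centered variables, one for each ball. It has variance $1$, and each summand is at most $\ln M/\sqrt V\to0$ in absolute value. So $Z_1\Rightarrow{\bf N}_{0,1}$. Finally, $\widehat\theta_n-\theta=-\theta^2(Z_1+o_p(1))/\sqrt V$.

{\it Step 4: case {\rm (C)}.} Write $f=f_{\theta_0}$ and $\kappa=\kappa(\theta_0)$. Define $x$ by
\[
\ln M'=\ln M+x_0/\sqrt M,\qquad 1/s'=\theta+x_1/\sqrt M,
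\]
and put $\mu_j(x)=M^{-1/2}\sum_i\wt\varphi_j(\lambda'_i)$. The set $D$ lies in the ball $|x|\le C\sqrt M/d^2$, on which $M'\sim M$. For $i<N'$,
\[
\sqrt M\,\frac{\partial\lambda'_i}{\partial x_0}=s'\lambda'_i,\qquad \sqrt M\,\frac{\partial\lambda'_i}{\partial x_1}=-s'\lambda'_i\ln\lambda'_i .
\]
By Theorem \ref{Th4}(i), both $|\wt\varphi_j\,'(\lambda)|$ and $\E_\lambda(\Delta\varphi_j)^2$ are at most $C\min(\lambda,\ln^2(2+\lambda))$. So the last urn contributes $o(1)$ to the Jacobian matrix, by (\ref{last}). By (\ref{riem}) and Theorem \ref{Th4}(ii) this matrix tends to $B$, where
\[
B_{00}=\frac1{\theta_0}\int\lambda^2e^{-\lambda}d\nu>0,\qquad B_{10}=\frac1{\theta_0}\int\lambda\wt f\,'d\nu=0,
\]
\[
B_{11}=-\frac1{\theta_0}\int\lambda\ln\lambda\,\wt f\,'d\nu=-\theta_0\kappa .
\]

Lemma \ref{L1} and (\ref{riem}) show that $Z$ is tight, and that replacing $f_{\bar\theta}$ by $f$ changes $Z_1$ by $o_p(1)$. They also show that the urns outside the range $M/A<i\le AM$ contribute to $Z_1$ a term whose mean square is small for large $A$. The urns in this range have total probability $O(M/n)\to0$. So their counts are within $o(1)$ in total variation of independent Poisson variables with means $\lambda_i$. These means are bounded, and Lyapunov's theorem applies. Letting $A\to\infty$, we get $Z_1\Rightarrow{\bf N}_{0,\sigma^2}$ with $\sigma^2=\cE(f,f)=\theta_0^2\kappa$. Finally, $\sqrt M(\widehat\theta_n-\theta)=-Z_1/(\theta_0\kappa)+o_p(1)$. $\Box$

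\medskip

Let $\widehat I_n$ be (\ref{In}) evaluated at the solution of (\ref{eq}), with the first formula if $\bar\theta\le1+d^{-1/2}$ and the second otherwise. On $D$ we have $M'\sim M$, and $y'i^{-s'}\sim\lambda_i$ uniformly in $i\le2M$. Hence $\widehat I_n/I_n\to1$ in probability, and we obtain confidence intervals.

\begin{Corollary}
For every admissible sequence,
$\widehat I_n^{\,1/2}(\widehat\theta_n-\theta)\Rightarrow{\bf N}_{0,1}$.
\end{Corollary}

\section{A lower bound for all estimators}

We first show that, to the first order, a bounded function of the spectrum responds to all rare urns through one weight function $g$. This lets us avoid the likelihood.

Let $\xi_i$ be independent Poisson variables with means $\lambda_i$, where $\sum_i\lambda_i<\infty$ and $M^{-1}\sum_i\delta_{\lambda_i}\to\nu$ vaguely on $(0,\infty)$. Let $\R$ be their spectrum and $\R^{(i)}$ the spectrum without urn $i$. Let ${\bf e}_k$ be the $k$-th unit vector, and ${\bf e}_0=0$. For functions $\Phi=\Phi_n$ of the spectrum, bounded uniformly in $n$, put
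\[
g_i(k)=\sqrt M\,\E\big(\Phi(\R^{(i)}+{\bf e}_k)-\Phi(\R^{(i)})\big),\qquad g^*(k)=\sqrt M\,\E\big(\Phi(\R+{\bf e}_k)-\Phi(\R)\big).
\]

\begin{Lemma}\label{L2}
For large $n$,
\begin{equation}\label{g}
|g_i(k)|+|g^*(k)|\le C\sqrt{k!},\qquad |g_i(k)-g^*(k)|\le C_A\lambda_i\sqrt{k!/M}\quad\mbox{if }\lambda_i\le A .
\end{equation}
Every subsequence has a further subsequence along which $g^*\to g$ pointwise, where $g(0)=0$ and $\cE(g,g)\le\liminf\Var\,\Phi(\R)$.
\end{Lemma}

{\it Proof.} Let $P$ be the law of the spectrum of a set of urns, of which $m\asymp M$ have $\lambda_i\in[1,2]$. For such an urn $q_0(\lambda_i)$ and $q_k(\lambda_i)$ are at least $e^{-2}/k!$. So we can generate its count in such a way that, with probability $\beta=2e^{-2}/k!$, a fair coin chooses between $0$ and $k$. The number $T$ of coins is binomial with parameters $m,\beta$. A symmetric binomial law with $T$ trials differs from its unit shift by at most $2/\sqrt{T+1}$ in $\ell^1$. Since $\E(T+1)^{-1}\le1/(m\beta)$, we get
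\[
\|P*(\delta_{{\bf e}_k}-\delta_0)\|_1\le C\sqrt{k!/M}.
\]
This proves the first bound in (\ref{g}). Splitting the urns into two such sets gives
\[
\|P*(\delta_{{\bf e}_k}-\delta_0)*(\delta_{{\bf e}_l}-\delta_0)\|_1\le C\sqrt{k!\,l!}/M .
\]
As $\R=\R^{(i)}+{\bf e}_{\xi_i}$, it follows that
\[
|g^*(k)-g_i(k)|\le C\sqrt{k!/M}\,\sum_{l\ge1}q_l(\lambda_i)\sqrt{l!},
\]
which proves the second bound.

Choose the subsequence by the diagonal method. The centered variables $\E(\Phi\,|\,\xi_i)-\E\Phi$ are orthogonal projections of $\Phi$ on mutually orthogonal subspaces. So
\[
\Var\,\Phi\ge\sum_i\Var\,\E(\Phi\,|\,\xi_i)=\frac1{2M}\sum_i\sum_{k,l}q_k(\lambda_i)q_l(\lambda_i)(g_i(k)-g_i(l))^2 .
\]
Keep only the terms with $1/A\le\lambda_i\le A$ and $k,l\le A$. Pass to the limit using (\ref{g}), and let $A\to\infty$. $\Box$

\medskip

By (\ref{poi}) and (\ref{g}),
\begin{equation}\label{der}
\frac{\partial\,\E\Phi}{\partial\lambda_i}=\frac{\Cov(\Phi,\xi_i)}{\lambda_i}=\frac{\wt g_i\,'(\lambda_i)}{\sqrt M},\qquad \wt g_i\,'(\lambda_i)=g^*(1)+O(\lambda_i)\quad\mbox{if }\lambda_i\le2 .
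\end{equation}

\begin{Theorem}\label{Th2}
Take an admissible sequence $(\theta,N)$, any estimators $\theta_n^*=\theta^*_n(\R_n)$, and $h>0$. There is an admissible sequence $(\theta',N')$ with $|\theta'-\theta|\le h/\sqrt{I_n}$ and $I'_n\sim I_n$ such that
\[
\liminf_{n\to\infty}\E_{\theta',N'}\min\big\{I_n(\theta_n^*-\theta')^2,\ 4h^2\big\}\ge\frac{h^2}{h^2+\pi^2}.
\]
\end{Theorem}

The right side tends to $1$ as $h\to\infty$. For $\widehat\theta_n$ the left side is at most $1$, by Theorem \ref{Th1}. So $\widehat\theta_n$ is locally asymptotically minimax.

\medskip

{\it Proof. Step 1: poissonization.} Let $\Phi_0$ be the point of $[-h,h]$ nearest to $\sqrt{I_n}(\theta_n^*-\theta)$, and put $\theta_t=\theta+t/\sqrt{I_n}$ for $|t|\le h$. At the exponent $\theta_t$ the loss in the theorem is at least $(\Phi_0-t)^2$.

Throw a Poisson number of balls with mean $n_1=n+n^{2/3}$, and compute $\Phi_0$ from the first $n$ balls. If there are fewer than $n$, an event of probability $o(1)$, put $\Phi_0=0$. Let $\Phi$ be the conditional expectation of $\Phi_0$ given the spectrum $\R$ of all the balls. Given $\R$, the first $n$ balls form a uniformly random subset. So the function $\Phi$ does not depend on the $p_i$. By Jensen's inequality its quadratic risk exceeds that of $\Phi_0$ by at most $o(1)$.

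Passing from $n$ to $n_1$ preserves admissibility and multiplies $M$ and $I_n$ by $1+o(1)$. So we write $n$ for $n_1$ below, and bound the risk of $\Phi$ in the Poisson scheme.

{\it Step 2: a path of parameters.} We define means $\lambda_i(t)$ with exponent $\theta_t=1/s_t$ and sum $n$. A dot denotes the derivative in $t$.

In case (A), keep $N$ fixed.

In case (B), use (\ref{cut}) with $y'=\lambda_1e^{(s_t-s)a}$ and $s'=s_t$. For $i\le2N$ the ratio of $y'i^{-s'}$ to $(M/i)^s$ is $1+O(\ln n/\sqrt{I_n})$. The sums of $(M/i)^s$ over $(N/2,N]$ and $(N,2N]$ have order $n/\ln n$. So the last index $N_t$ lies between $N/2$ and $2N$, and
\[
\dot\lambda_i=I_n^{-1/2}s_t^2\,\lambda_i(t)(\ln i-a),\qquad i<N_t .
\]

In case (C), use (\ref{cut}) with $M'=M\exp(bt/\sqrt{I_n})$ and $s'=s_t$, where $b=b(\theta_0)$ is defined in the Appendix. Then $N_t/M\to\infty$, and
\[
\dot\lambda_i=-I_n^{-1/2}s_t\,\lambda_i(t)(\ln\lambda_i(t)-b),\qquad i<N_t .
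\]

In the last two cases the means $\lambda_i(t)$ differ from those of the law (\ref{zipf}) with parameters $(\theta_t,N_t)$ by $O((M/N_t)^{s_t})=o(1)$ in $\ell^1$. The total variation distance between the two Poisson schemes is no larger. In all cases the sequences $(\theta_t,N_t)$ are admissible and have information $(1+o(1))I_n$. So it suffices to bound the risk on the path.

{\it Step 3: the derivative.} The function $m(t)=\E_t\Phi$ is continuous and piecewise smooth. We claim that, uniformly over the points of smoothness,
\begin{equation}\label{key}
|\dot m(t)|\le\sqrt{\Var_t\Phi}+o(1).
\end{equation}
It suffices to prove this along an arbitrary sequence $t=t_n$. We write $\lambda_i$ for $\lambda_i(t_n)$. By (\ref{der}) and the Cauchy--Schwarz inequality, any set $U$ of urns contributes to $\dot m$ at most
\begin{equation}\label{cs}
\Big(\Var_t\Phi\cdot\sum_{i\in U}\dot\lambda_i^2/\lambda_i\Big)^{1/2}.
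\end{equation}

In case (A) the sum over all urns tends to $1$, and (\ref{key}) follows.

In case (B) the sum over $i\le M$ tends to $1$. By (\ref{der}) the other urns contribute
\begin{equation}\label{tail}
\frac{g^*(1)}{\sqrt M}\sum_{i>M}\dot\lambda_i+O\Big(\frac1{\sqrt M}\sum_{i>M}\lambda_i|\dot\lambda_i|\Big).
\end{equation}
Since $\sum_{i\le M}\lambda_i(0)(\ln i-a)=0$, we have
\[
\sum_{i>M}\dot\lambda_i=-\sum_{i\le M}\dot\lambda_i=O(W\ln^2M/I_n)=O(1).
\]
Next, $\sum_{M<i<N_t}\lambda_i|\dot\lambda_i|=O(M\ln M/\sqrt{I_n})$. The last urn adds at most this amount plus $O(1)$, because its mean is the smallest and its derivative balances the others. So (\ref{tail}) is $O((\ln M)^{-1/2})$, and (\ref{key}) follows.

In case (C), pass to a subsequence given by Lemma \ref{L2}. Then $g(1)=0$ by Theorem \ref{Th4}(ii). Since $\sum_i\dot\lambda_i=0$,
\[
\dot m=\frac1{\sqrt M}\sum_i\dot\lambda_i\big(\wt g_i\,'(\lambda_i)-g^*(1)\big),\qquad \sqrt{MI_n}\sim M\sqrt\kappa ,
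\]
where $\kappa=\kappa(\theta_0)$. Take a large $A$. The last urn contributes $o(1)$, by (\ref{der}) and (\ref{last}). The other urns with $\lambda_i<1/A$ contribute $O(\int_0^{1/A}\lambda^2|\ln\lambda|\,d\nu)+o(1)$, by (\ref{der}) and (\ref{riem}). The urns with $\lambda_i>A$ contribute $O((\int_A^\infty\lambda\ln^2\lambda\,d\nu)^{1/2})+o(1)$, by (\ref{cs}) and $g^*(1)\to0$. Both integrals vanish as $A\to\infty$, because $1<\theta_0<2$. For the remaining urns, (\ref{g}) gives $\wt g_i\,'(\lambda_i)-\wt g\,'(\lambda_i)\to0$ uniformly. Hence, by Theorem \ref{Th4}(ii),
\[
\dot m\to-\frac1{\theta_0\sqrt\kappa}\int\lambda(\ln\lambda-b)\,\wt g\,'(\lambda)\,d\nu=-\frac{\cE(f,g)}{\sqrt{\cE(f,f)}},\qquad f=f_{\theta_0}.
\]
The absolute value of this limit is at most $\sqrt{\cE(g,g)}\le\liminf\sqrt{\Var_t\Phi}$. So (\ref{key}) holds.

{\it Step 4: averaging over $t$.} Let $\omega(t)=h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$. Then $\int\omega=1$ and $\int\dot\omega^2/\omega=\pi^2/h^2$. Integration by parts, (\ref{key}) and the Cauchy--Schwarz inequality give
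\[
1=\int\omega\,\dot m\,dt+\int\dot\omega\,(m-t)\,dt\le\Big(1+\frac{\pi^2}{h^2}\Big)^{1/2}\Big(\int\omega\,\E_t(\Phi-t)^2dt\Big)^{1/2}+o(1).
\]
So $\E_t(\Phi-t)^2\ge h^2/(h^2+\pi^2)-o(1)$ for some $t=t_n$. $\Box$

\section{Information lost with the ranks}

We return to the infinite urn scheme with exactly $n$ balls.

\begin{Theorem}\label{Th3}
Let $N=\infty$ and let $\theta\in(0,1)$ be fixed, so that $M=(n/\zeta(1/\theta))^\theta$. The Fisher information about $\theta$ in the spectrum $\R_n$ equals
\[
nI(\theta)+\Gamma(1+\theta)\,\Gamma(-\theta)^2\,\zeta(\theta)\,M+o(M).
\]
\end{Theorem}

{\it Proof.} With known ranks the score is $-s\sum_iJ_i\ln\lambda_i$ plus a constant. The score of $\R_n$ is its conditional expectation. Let $w_\lambda$ be defined as in Theorem \ref{Th4}(iii). The sum $Y=\sum_iw_{\lambda_i}(J_i)$ differs from $\sum_iJ_i\ln\lambda_i$ by a function of $\R_n$. So the information lost is $s^2\,\E\,\Var(Y\,|\,\R_n)$, and we must prove that
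\begin{equation}\label{loss}
\E\,\Var(Y\,|\,\R_n)\sim-\theta^2\kappa(\theta)M .
\end{equation}

Let $m=\lfloor M^{1/4}\rfloor$, and let $Y'$ be the part of $Y$ with $i>m$. By Lemma \ref{L1}(a) and (\ref{w}), $Y-Y'$ has $L^2$ norm $O(m)=o(\sqrt M)$. So we may replace $Y$ by $Y'$.

Let $\R'$ be the spectrum of the urns $i>m$, let $T$ be the number of balls in them, and put $\Lambda=\sum_{i>m}\lambda_i=o(n)$. Write $\E^*$ for the scheme in which these counts are independent Poisson variables with means $\lambda_i$. The true law of $(J_i)_{i>m}$ has density
\[
\rho=q_{n-T}(n-\Lambda)/q_n(n)
\]
with respect to this scheme. This density is a bounded function of $\R'$. It tends to $1$ in probability by Stirling's formula, since $T-\Lambda=o_p(\sqrt n)$. Given $\R'$, the counts $(J_i)_{i>m}$ are independent of $J_1,\ldots,J_m$ and have the same law in both schemes. Since $\R_n$ is a function of $(\R',J_1,\ldots,J_m)$, we obtain
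\begin{equation}\label{sand}
\E^*\rho\,Y'^2-\E^*\rho\,\big(\E^*(Y'\,|\,\R')\big)^2\le\E\,\Var(Y'\,|\,\R_n)\le\E^*\rho\,Y'^2 .
\end{equation}

Under $\E^*$ the terms of $Y'$ are independent and centered. By (\ref{riem}) and Theorem \ref{Th4}(iii), $\E^*Y'^2\sim-\theta^2\kappa(\theta)M$. By (\ref{w}), the terms with $\lambda_i\notin[1/A,A]$ have total variance at most $\varepsilon_AM$ for large $n$, where $\varepsilon_A\to0$ as $A\to\infty$. The sum of the other terms has fourth moment $O(M^2)$. So $Y'^2/M$ is uniformly integrable, and $\E^*\rho Y'^2\sim-\theta^2\kappa(\theta)M$.

It remains to show that the subtracted term in (\ref{sand}) is $o(M)$. By uniform integrability it suffices to show $\E^*Y'\Phi=o(\sqrt M)$, where $\Phi$ is the sign of $\E^*(Y'\,|\,\R')$. Apply Lemma \ref{L2} to the urns $i>m$, and pass to a subsequence. The terms with $\lambda_i\notin[1/A,A]$ contribute at most $\sqrt{\varepsilon_A}$ to $\E^*Y'\Phi/\sqrt M$. By (\ref{g}) the other terms contribute
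\[
\frac1M\sum_{1/A\le\lambda_i\le A}\E_{\lambda_i}(w_{\lambda_i}g_i)\to\int_{1/A}^A\E_\lambda(w_\lambda g)\,d\nu .
\]
This tends to $0$ as $A\to\infty$, by Theorem \ref{Th4}(iii). So (\ref{loss}) holds. $\Box$

\medskip

The expected number of different words is asymptotically $\Gamma(1-\theta)M$ (Karlin, 1967). So each different word in the text costs $|\kappa(\theta)|/\Gamma(1-\theta)$ units of information.

\section*{Appendix: Optimal weights}

Fix $\theta=\theta_0\in(0,1)\cup(1,2)$. Write $f=f_\theta$, $\kappa=\kappa(\theta)$ and
\[
b=b(\theta)=\psi(1-\theta)-\gamma,
\]
where $\psi=\Gamma'/\Gamma$ and $\gamma$ is Euler's constant. Let ${\cal H}$ be the space of functions $g$ with $g(0)=0$ and $\cE(g,g)<\infty$.

\begin{Theorem}\label{Th4}
{\rm (i)} Uniformly for $\theta$ in compact subsets of $(0,1)\cup(1,2)$,
\[
\Delta f(k)=\ln(k+1)-b+O(1/(k+1)).
\]

{\rm (ii)} Let $1<\theta<2$. Then $f\in{\cal H}$ and
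\[
\int\lambda\wt f\,'d\nu=0,\qquad \cE(f,f)=\int\lambda\ln\lambda\,\wt f\,'d\nu=\theta^2\kappa .
\]
Every $g\in{\cal H}$ satisfies $g(1)=0$ and
\begin{equation}\label{EL}
\int\lambda(\ln\lambda-b)\,\wt g\,'(\lambda)\,d\nu=\cE(f,g).
\end{equation}

{\rm (iii)} Let $0<\theta<1$ and $w_\lambda(k)=(k-\lambda)(\ln\lambda-b)-f(k)+\wt f(\lambda)$. Then
\begin{equation}\label{w}
\E_\lambda w_\lambda^2\le C\min\{1,\ \lambda(1+\ln^2\lambda)\},
\end{equation}
\[
\int\E_\lambda w_\lambda^2\,d\nu=-\theta^2\kappa,\qquad \int\E_\lambda(w_\lambda g)\,d\nu=0\quad\mbox{for all }g\in{\cal H}.
\]
\end{Theorem}

{\it Proof. Step 1: generating functions.} Put
\[
G(y)=\ln\Gamma(1+y)+\gamma y=\sum_{l\ge1}\Big(\frac yl-\ln\Big(1+\frac yl\Big)\Big).
\]
For $|y|<1$ we have $G(y)=\sum_{j\ge2}(-y)^j\zeta(j)/j$. Since $\E_\lambda\binom\xi j=\lambda^j/j!$, definition (\ref{f}) gives
\[
\wt f(\lambda)=\Gamma(1-\theta)\sum_{j\ge2}\frac{(-\lambda)^j\zeta(j)}{j\,\Gamma(j-\theta)} .
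\]
Termwise integration shows that for $0<y<1$
\begin{equation}\label{lap}
\int_0^\infty e^{-\lambda/y}\wt f(\lambda)\lambda^{-1-\theta}d\lambda=\Gamma(1-\theta)\,y^{-\theta}G(y).
\end{equation}
Integrate the identity $\sum_kf(k)q_k(\lambda)z^k=e^{-\lambda(1-z)}\wt f(\lambda z)$ against $\lambda^{-1-\theta}d\lambda$. For small $z>0$, with $x=1/(1-z)$, we get
\begin{equation}\label{gf}
\sum_{k\ge2}f(k)\frac{\Gamma(k-\theta)}{k!}z^k=\Gamma(1-\theta)(1-z)^\theta G(x-1).
\end{equation}

{\it Step 2: proof of {\rm (i)}.} We use the transfer theorem of Flajolet \& Odlyzko (1990). If a function is analytic outside $[1,\infty)$ and is $O(|1-z|^u)$ as $z\to1$ with $|\arg(1-z)|\le3\pi/4$, then its Taylor coefficients are $O(k^{-u-1})$. The constant depends only on the bounds for the function.

The right side of (\ref{gf}) is analytic outside $[1,\infty)$. In the above sector Stirling's formula gives
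\[
G(x-1)=x(\ln x-1+\gamma)-\tfrac12\ln x+{\rm const}+O(1/|x|).
\]
The coefficients of $z^k$ in $(1-z)^u$ and $(1-z)^u\ln x$ are
\begin{equation}\label{coef}
\frac{\Gamma(k-u)}{k!\,\Gamma(-u)}\qquad\mbox{and}\qquad\frac{\Gamma(k-u)}{k!\,\Gamma(-u)}\big(\psi(k-u)-\psi(-u)\big).
\end{equation}
Apply these with $u=\theta-1$ and $u=\theta$, and apply the transfer theorem with $u=\theta+1$ to the remainder. This gives
\[
f(k)=(k-\theta)\big(\psi(k+1-\theta)-1-b\big)+\tfrac\theta2\psi(k-\theta)+{\rm const}+O(1/k).
\]
Hence $\Delta f(k)=\psi(k+1-\theta)-b+O(1/k)$, which is (i).

In particular $|\Delta^2f(k)|\le C/(k+1)$, and (\ref{lap}) extends to all $y>0$ by analyticity. Jensen's inequality and (\ref{poi2}) give $\ln\lambda\le\E_\lambda\ln(\xi+1)\le\ln(\lambda+1)$. So
\begin{equation}\label{H}
H(\lambda):=\wt f\,'(\lambda)-\ln\lambda+b=O(1/\lambda),\qquad\lambda\ge1 .
\end{equation}
The bound (\ref{w}) follows from (i), (\ref{poi}) and (\ref{poi2}).

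{\it Step 3: identity {\rm (\ref{EL})} for indicators.} Let $1_k$ be the indicator of $k$. By (\ref{gf}), by (\ref{lap}) with $y=x$, and since $G(x)-G(x-1)=\ln x+\gamma$,
\[
\sum_{k\ge0}z^k\int q_k(\lambda)\big(f(k)-\wt f(\lambda)\big)d\nu=-\theta\,\Gamma(1-\theta)(1-z)^\theta(\ln x+\gamma).
\]
For $k>\theta$, (\ref{coef}) therefore gives
\[
\cE(f,1_k)=\theta^2\,\frac{\Gamma(k-\theta)}{k!}\big(\psi(k-\theta)-\psi(-\theta)+\gamma\big).
\]
On the other hand, $\int(k-\lambda)q_k(\lambda)\lambda^{-1-u}d\lambda=u\Gamma(k-u)/k!$ for $u<k$. Differentiating at $u=\theta$, we find that the left side of (\ref{EL}) for $g=1_k$ equals
\[
\theta^2\,\frac{\Gamma(k-\theta)}{k!}\Big(\psi(k-\theta)-\frac1\theta-b\Big).
\]
The two expressions agree, because $\psi(1-\theta)+1/\theta=\psi(-\theta)$. So (\ref{EL}) holds for finitely supported $g$ that vanish for $k<\theta$. For $\theta<1$ this says that $\int\E_\lambda(w_\lambda g)d\nu=0$ for such $g$.

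{\it Step 4: extension to ${\cal H}$.} If $g(0)=0$ then $\Var_\lambda g\ge e^{-\lambda}\E_\lambda g^2$. So for $\theta>1$ every $g\in{\cal H}$ has $g(1)=0$.

The functions of Step 3 are dense in ${\cal H}$ for the norm $\sqrt{\cE(g,g)}$. Indeed, let $g_T$ be $g$ truncated at the levels $\pm T$. Then $\Var_\lambda(g-g_T)\le\Var_\lambda g$, so $g_T\to g$ by dominated convergence. Also, the squared norm of $g_T(k){\bf I}(k>K)$ is at most $T^2\int{\bf P}_\lambda(\xi>K)d\nu$, which tends to $0$ as $K\to\infty$.

For $\theta<1$ we have $\int\E_\lambda w_\lambda^2d\nu<\infty$ by (\ref{w}). So the orthogonality in (iii) extends to ${\cal H}$.

For $\theta>1$, $\Var_\lambda f$ is $O(\lambda^2)$ at zero and $O(\lambda\ln^2\lambda)$ at infinity, so $f\in{\cal H}$. Since $g(0)=g(1)=0$, the Cauchy--Schwarz inequality gives
\[
|\lambda\wt g\,'(\lambda)|=|\E_\lambda(\xi-\lambda)g|\le C\min(\lambda,\sqrt\lambda)\sqrt{\Var_\lambda g}.
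\]
As $\int\min(\lambda^2,\lambda)(\ln\lambda-b)^2d\nu<\infty$, both sides of (\ref{EL}) are continuous on ${\cal H}$. So (\ref{EL}) holds on ${\cal H}$.

{\it Step 5: the constant for $\theta>1$.} For $1<u<2$ we have
\[
\int_0^\infty(y-\ln(1+y))y^{-1-u}dy=\Gamma(u)\Gamma(-u),
\]
and hence $\int_0^\infty G(y)y^{-1-u}dy=\Gamma(u)\Gamma(-u)\zeta(u)$. Let $\max(1,\theta)<u<2$. Multiply (\ref{lap}) by $y^{\theta-u-1}$, integrate over $y$, and integrate by parts in $\lambda$. We obtain
\begin{equation}\label{Q}
\int_0^\infty\wt f\,'(\lambda)\lambda^{-u}d\lambda=Q(u):=\frac{\Gamma(1-\theta)\Gamma(1+u)\Gamma(-u)\zeta(u)}{\Gamma(u-\theta)} .
\end{equation}
By analyticity this holds for all $1<u<2$. Note that
\[
Q(\theta)=0,\qquad Q'(\theta)=-\theta\kappa .
\]
For $\theta>1$ it follows that $\int\lambda\wt f\,'d\nu=\theta Q(\theta)=0$ and $\int\lambda\ln\lambda\,\wt f\,'d\nu=-\theta Q'(\theta)=\theta^2\kappa$. Taking $g=f$ in (\ref{EL}) completes the proof of (ii).

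{\it Step 6: the constant for $\theta<1$.} Formula (\ref{Q}) can be written as
\[
Q(u)=\int_0^1\wt f\,'\lambda^{-u}d\lambda+\int_1^\infty H\lambda^{-u}d\lambda+\frac1{(u-1)^2}-\frac b{u-1}.
\]
By (\ref{H}) the right side is meromorphic for $0<{\rm Re}\,u<2$. For $0<u<1$ the last two terms equal $\int_0^1(b-\ln\lambda)\lambda^{-u}d\lambda$. So $Q(u)=\int_0^\infty H\lambda^{-u}d\lambda$ for $0<u<1$. Since $\E_\lambda w_\lambda(\xi)(\xi-\lambda)=-\lambda H(\lambda)$, we get
\[
\int\E_\lambda w_\lambda^2\,d\nu+\int\E_\lambda(w_\lambda f)\,d\nu=-\int\lambda(\ln\lambda-b)H\,d\nu=\theta Q'(\theta)+\theta bQ(\theta)=-\theta^2\kappa .
\]

It remains to show that $\int\E_\lambda(w_\lambda f)d\nu=0$. Here $f\notin{\cal H}$, so we approximate it by the bounded functions $f^t(k)=f(k)e^{-tk}\in{\cal H}$, $0<t\le1$. By (i), uniformly in $t$,
\[
|\Delta f^t(k)|\le C\ln(k+2),\qquad|\Delta^2f^t(k)|\le C\,\frac{\ln(k+2)}{k+1}.
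\]
For $\lambda\ge1$ put $\beta=\Delta f^t(\lfloor\lambda\rfloor)$. Then
\[
|\Delta f^t(k)-\beta|\le C\ln(k+\lambda+2)\,\Big|\ln\frac{k+1}{\lfloor\lambda\rfloor+1}\Big| .
\]
By (\ref{poi}), (\ref{poi2}) and the exponential smallness of the Poisson tail beyond $3\lambda$, we have $\Var_\lambda(f^t(\xi)-\beta\xi)=O(\ln^2(2\lambda))$. With (\ref{w}) and (\ref{H}) this gives
\[
|\E_\lambda(w_\lambda f^t)|\le|\beta|\,\lambda|H(\lambda)|+C\ln(2\lambda)=O(\ln(2\lambda)).
\]
For $\lambda\le1$ we have $|\E_\lambda(w_\lambda f^t)|\le C\lambda$. These bounds are $\nu$-integrable and do not depend on $t$. Since $\int\E_\lambda(w_\lambda f^t)d\nu=0$ by Step 4, dominated convergence as $t\to0$ completes the proof of (iii). $\Box$

\bigskip

\footnotesize

{\sc Bahadur, R. R.}, 1960. On the number of distinct values in a large sample from an infinite discrete distribution. Proc. Nat. Inst. Sci. India, 26A, Supp. II, 67--75.

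{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite occupancy scheme. Electron. J. Probab., V. 14, 365--384.

{\sc Breslau, L., Cao, P., Fan, L., Phillips, G., Shenker, S.}, 1999. Web caching and Zipf-like distributions: evidence and implications. Proc. IEEE INFOCOM, 126--134.

{\sc Chebunin, M., Kovalevskii, A.}, 2017. Asymptotically normal estimators for Zipf's law. arXiv:1706.01419.

{\sc Corral, \'A., Serra, I., Ferrer-i-Cancho, R.}, 2020. The distinct flavors of Zipf's law in the rank-size and in the size-distribution representations, and its maximum-likelihood fitting. arXiv:1908.01398.

{\sc Dyer, J. S., Owen, A. B.}, 2012. Correct ordering in the Zipf--Poisson ensemble. J. Amer. Statist. Assoc., V. 107, 1510--1517.

{\sc Efron, B., Stein, C.}, 1981. The jackknife estimate of variance. Ann. Statist., V. 9, 586--596.

{\sc Favaro, S., Naulet, Z.}, 2023. Near-optimal estimation of the unseen under regularly varying tail populations. Bernoulli, V. 29; arXiv:2104.03251.

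{\sc Flajolet, P., Odlyzko, A.}, 1990. Singularity analysis of generating functions. SIAM J. Discrete Math., V. 3, 216--240.

{\sc Franssen, S. E. M. P., van der Vaart, A. W.}, 2022. Empirical and full Bayes estimation of the type of a Pitman--Yor process. Preprint.

{\sc Gill, R. D., Levit, B. Y.}, 1995. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli, V. 1, 59--79.

{\sc H\'ajek, J.}, 1968. Asymptotic normality of simple linear rank statistics under alternatives. Ann. Math. Statist., V. 39, 325--346.

{\sc Han, Y., Niles-Weed, J.}, 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

{\sc Hanel, R., Corominas-Murtra, B., Liu, B., Thurner, S.}, 2017. Fitting power-laws in empirical data with estimators that work for all exponents. PLoS ONE, V. 12, e0170920.

{\sc Hannan, J. F., Robbins, H.}, 1955. Asymptotic solutions of the compound decision problem for two completely specified distributions. Ann. Math. Statist., V. 26, 37--51.

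{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech., V. 17, 373--401.

{\sc Ohannessian, M. I., Dahleh, M. A.}, 2012. Rare probability estimation under regularly varying heavy tails. Proc. 25th Annual Conference on Learning Theory, PMLR 23, 21.1--21.24.

{\sc Pilgrim, C., Hills, T. T.}, 2021. Bias in Zipf's law estimators. Scientific Reports, V. 11; arXiv:2008.00903.

{\sc Shvets, A.}, 2026. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

{\sc Zakrevskaya, N. S., Kovalevskii, A. P.}, 2001. One-parameter probabilistic models of text statistics. Sib. Zh. Ind. Mat., 4:2, 142--153 (in Russian).

{\sc Zipf, G. K.}, 1949. Human Behavior and the Principle of Least Effort. Cambridge, MA: Addison-Wesley.

\end{document}
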